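# BEST APPROXIMATIONS AS ESTIMATES: WHAT A SINGLE NORM CAN ACHIEVE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how accurately Best Approximation in an arbitrary norm on $\mathbf R^n$ can estimate a fixed number of linear coefficients as $n\to\infty$. The errors are independent, and their common density is symmetric, has finite Fisher information, and is positive exactly on an interval. Suppose that the norms must serve all subspaces of vanishing leverage. Then, over densities with a moment of order greater than two, the variances which can be attained simultaneously are classified by the subgradients of a single rearrangement invariant function norm. No symmetry, smoothness or additivity of the original norms is assumed. Efficiency is possible only at a log-concave density, and only at one such density up to scale. These restrictions disappear if the norm need serve only $o(n)$ random lines known in advance. One sequence of norms is then efficient at all of our densities with a finite logarithmic moment, including the Cauchy density. The restrictions return, on average over the lines, when the number of lines divided by $n$ tends to infinity.

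Fitting a linear model by Best Approximation (BA) requires a norm, and one would like the norm to reflect the distribution of the errors. Egger [**9**] proved, under regularity conditions, that BAs agree with Maximum Likelihood Estimates (MLEs) for all subspaces and all data only when the error density is $\beta e^{-|w|^p/\alpha}$. He also showed that no norm reproduces the Cauchy MLE, even on the constant vectors of $\mathbf R^4$. However, the MLE is wanted for its accuracy, and an estimate may be equally accurate without being equal to it. We therefore ask what accuracy a norm can deliver, and for how many densities and subspaces at once.

Let $K\subset\mathbf R^n$ be spanned by the columns of an $n\times k$ matrix $V$, where $k$ is fixed and $n\to\infty$. Let $z=V\theta+\varepsilon$, where the $\varepsilon_i$ are independent with density $\rho$. We assume that $\rho$ belongs to the class $\mathcal D$ of even, absolutely continuous densities for which $\{\rho>0\}$ is an interval and
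$$I=I(\rho)=\int s^2\rho<\infty,\qquad s=-\rho'/\rho .$$
For each $n$ we are given a norm $\|\ \|$, and $\hat\theta$ is any measurably chosen minimizer of $\|z-V\hat\theta\|$. In proofs we take $\theta=0$. The Euclidean and $\ell^1$ norms are written $|\ |$ and $|\ |_1$, and scalar functions act on vectors coordinatewise. The design $V$ is *regular* if $V^TV/n$ tends to the identity and the largest entry of $V$ in absolute value is $o(\sqrt n)$. For such designs the efficient limit law of $\sqrt n(\hat\theta-\theta)$ is normal with covariance $1/I$ times the identity.

The closest earlier work treats criteria of a special form. Feng, Kao, Xu and Samworth [**10**] found the best convex criterion $\sum M(z_i-x_i)$ for a given density. Signed-rank norms are efficient at a given symmetric log-concave density [**14**]. Law invariant error measures are related to likelihood in [**12**]. When $k$ is proportional to $n$, optimal additive losses and barriers for permutation invariant penalties appear in [**1**] and [**5**]. Estimates which are efficient for all symmetric densities at once are constructed in [**2**, **17**], but not as BAs. Our main result, Theorem 2, concerns all norms and a whole class of densities simultaneously. Theorems 1 and 4 show when prior knowledge of the subspaces removes the limitations which it describes.

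Four standard facts will be used.

(A) If $x\in\mathbf R^n$, $|x|\to c$ and $\max|x_i|\to0$, then the laws of $\varepsilon-x$ and $\varepsilon$ are mutually contiguous. Their log likelihood ratio at $\varepsilon$ is $-\langle x,s(\varepsilon)\rangle-c^2I/2+o_P(1)$ [**13**].

(B) If the $Y_i$ are independent, $|Y_i|\le c$, and $G$ is convex and 1-Lipschitz, then $\operatorname{Var}G(Y)\le4c^2$ [**3**, Theorem 3.17].

(C) If $h(\varepsilon_i,\cdot)$ is $c$-Lipschitz and vanishes at $0$, and $L$ is a subspace of dimension $d$, then symmetrization and contraction [**15**, Theorem 4.12] give
$$E\sup_{x\in L,\,|x|\le R}\Big|\sum_i\big(h(\varepsilon_i,x_i)-Eh(\varepsilon_i,x_i)\big)\Big|\le4cR\sqrt d .$$

(D) Let $G_n$ be random convex functions on $\mathbf R^k$, $c>0$ and $T_n=O_P(1)$. If $G_n(\tau)=c|\tau|^2/2-\langle T_n,\tau\rangle+o_P(1)$ for each $\tau$, then the minimizers of $G_n$ equal $T_n/c+o_P(1)$ [**16**].

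We first let the norm depend on a space which contains $K$, but not on $z$ or $\rho$. Given nonzero subspaces $L_n\subset\mathbf R^n$, let $\omega(\delta)$ be the supremum of $\sum_{i\in S}x_i^2$ over all $n$, all unit vectors $x\in L_n$, and all sets $S$ of at most $\delta n$ indices. Call the $L_n$ *spread* if $\omega(\delta)\to0$ as $\delta\to0$.

THEOREM 1. *If the $L_n$ are spread, there is a sequence of norms with the following property. For every $\rho\in\mathcal D$ with $E\log(1+|\varepsilon_1|)<\infty$, and every regular design with columns in $L_n$,*
$$\sqrt n(\hat\theta-\theta)=\frac{V^Ts(\varepsilon)}{I\sqrt n}+o_P(1).$$
*In particular, the* BA *has the efficient limit law.*

PROOF. Write $L=L_n$, $d=\dim L$ and $\eta=(d/n)^{1/4}$, and let $\Pi$ be the orthogonal projection onto $L$. The diagonal entries of $\Pi$ are at most $\omega(1/n)$, so $\eta\to0$.

Fix odd functions $f_1,f_2,\ldots\in C_c^\infty(\mathbf R)$ whose span is uniformly dense in the odd continuous functions vanishing at infinity. For $c\in\mathbf R^m$ put $g_c=\sum c_jf_j$. Below, $K_m$ denotes constants depending only on $m$. We let $m=m(n)\to\infty$ so slowly that $K_m(\sqrt\eta+\omega(\eta))\to0$ for each of the finitely many such constants which occur. This choice does not involve $\rho$.

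Suppose that $e\in\mathbf R^n$ and that the median $\sigma=\sigma(e)$ of the $|e_i|$ is positive. Let $c$ minimize
$$\frac1n\sum_i\big(g_c(e_i/\sigma)^2-2g_c'(e_i/\sigma)\big)+\frac{|c|^2}{m}.\tag{1}$$
Comparison with $c=0$ gives $|c|\le K_m$. Put $\psi_e(t)=g_c(t/\sigma)$ and $G_e(y)=\sum_i\int_0^{y_i}\psi_e$. Then $G_{\lambda e}(\lambda y)=|\lambda|G_e(y)$ for $\lambda\ne0$.

For each unit vector $q\perp L$ choose a point $e(q)$ of least $\ell^1$ norm in $q+L$, with $e(-q)=-e(q)$. Let $B(q)$ be the Euclidean ball in $q+L$ with center $e(q)$ and radius $\sigma(e(q))\eta\sqrt n$. Let $W(q)$ consist of those $u\in\mathbf Rq+L$ for which $\langle u,\cdot\rangle$ agrees on $q+L$ with the tangent plane of $G_{e(q)}$ at some point of $B(q)$. If $\sigma(e(q))=0$, put $W(q)=\{0\}$. For fixed $n$ these sets are uniformly bounded. Choose $\delta>0$ so that $\delta|u|\le e^{-2n}$ on all of them, and define
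$$\|y\|=\max\Big\{e^{-2n}|y|,\ \sup_q\sup_{u\in W(q)}\langle q+\delta u,y\rangle\Big\}.\tag{2}$$
Since $W(-q)=-W(q)$, this is a norm.

Now fix $\rho$, rescaled so that $|\varepsilon_1|$ has median 1. Put $\varepsilon^q=\langle q,\varepsilon\rangle q+\Pi\varepsilon$. Call $q$ *close* if $\langle q,\varepsilon\rangle>0$ and $|\varepsilon^q-\varepsilon|\le1/n$. For close $q$, the vector $e^q=\langle q,\varepsilon\rangle e(q)$ has least $\ell^1$ norm in $\varepsilon^q+L$. Write $\sigma_q,c_q,\psi_q,G_q$ for the objects attached to $e^q$. All estimates below are uniform over close $q$.

We first locate $e^q$. Let $D(x)=|\varepsilon-x|_1-|\varepsilon|_1$. Since $\rho$ is even and positive near $0$, we have $E(|\varepsilon_1-t|-|\varepsilon_1|)\ge c_0\min(t^2,|t|)$ with $c_0>0$. Choose $\delta_0$ with $\omega(\delta_0)\le1/2$. If $x\in L$ and $|x|\le\sqrt n$, the coordinates with $x_i^2>1/\delta_0$ carry at most half of $|x|^2$. Hence $ED(x)\ge c_1|x|^2$ with $c_1>0$.

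By (C), $D\ge c_1R^2d/2$ on the sphere of radius $R\sqrt d$ in $L$, with probability $1-O(1/R)$ for large $n$. Replacing $\varepsilon$ by $\varepsilon^q$ changes $D$ by at most 2. By convexity,
$$|e^q-\varepsilon|=O_P(\sqrt d)=O_P(\eta^2\sqrt n).\tag{3}$$
Thus only $O_P(\eta^2n)$ coordinates of $e^q-\varepsilon$ exceed $\eta$ in size, and $\sigma_q=1+O_P(\eta)$.

It follows that the coefficients of the quadratic (1) are within $K_mO_P(\eta)$ of their expectations at $e=\varepsilon$, $\sigma=1$. Since $Eg_c'=Eg_cs$, strong convexity gives $|c_q-\bar c|\le K_mO_P(\eta)$, where $\bar c$ minimizes $E(g_c-s)^2+|c|^2/m$. Put $\bar g=g_{\bar c}$. By the choice of the $f_j$, $\bar g\to s$ in $L^2(\rho)$, and so $E\bar g'\to I$.

Next we show that
$$\sum_i\psi_q'(y_i)x_i^2=I+o_P(1)\tag{4}$$
uniformly for unit $x\in L$ and $|y-\varepsilon|\le3\eta\sqrt n$. Replacing $\psi_q'$ by $\bar g'$ costs $K_mO_P(\eta)$. At most $\eta n$ indices have $|y_i-\varepsilon_i|>3\sqrt\eta$, so replacing $y$ by $\varepsilon$ costs $K_m(\sqrt\eta+\omega(\eta))$. In $\sum(\bar g'(\varepsilon_i)-E\bar g')x_i^2$, replacing $x_i^2$ by $\min(x_i^2,1/(\eta n))$ costs $K_m\omega(\eta)$. By (C), the supremum of what remains has expectation at most $K_m\sqrt{d/(\eta n)}=K_m\eta^{3/2}$. This proves (4).

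Let $x$ be a column of $V/\sqrt n$, and put $X_j(\sigma)=\sum_ix_if_j(\varepsilon_i/\sigma)$. Both $X_j$ and $X_j'$ are sums of independent centered terms, so
$$EX_j(1)^2+E\int_{1/2}^2X_j'(\sigma)^2\,d\sigma\le K_m\qquad(j\le m).$$
Therefore $\langle x,\psi_q(\varepsilon)\rangle=\langle x,\bar g(\varepsilon)\rangle+K_mO_P(\sqrt\eta)$. Also $E\langle x,\bar g(\varepsilon)-s(\varepsilon)\rangle^2\to0$, and replacing $\varepsilon$ by $\varepsilon^q$ costs $K_m/n$. Hence
$$V^T\psi_q(\varepsilon^q)/\sqrt n=T_n+o_P(1),\qquad T_n=V^Ts(\varepsilon)/\sqrt n.\tag{5}$$

Finally fix $\tau\in\mathbf R^k$ and put $x=V\tau/\sqrt n$ and $r=\varepsilon-\Pi\varepsilon$. The following assertions hold with probability tending to one. The moment assumption gives $|\varepsilon|\le e^{n/2}$. The vector $q=r/|r|$ is close, and for it $|r|\ge|e^q|_1/\sqrt n\ge1$. If $q$ is not close, then
$$|r|-\langle q,\varepsilon\rangle\ge\frac1{2n^2|r|}>2e^{-2n}|\varepsilon-x|.$$
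So only close $q$ contribute to (2) at $\varepsilon-x$. For these, (3) and (4) show that $G_q$ is convex on the ball $\langle q,\varepsilon\rangle B(q)$ and that this ball contains $\varepsilon^q-x$. A convex function is the supremum of its tangent planes, so
$$\|\varepsilon-x\|=\sup_{q\ \mathrm{close}}\big(\langle q,\varepsilon\rangle+\delta G_q(\varepsilon^q-x)\big).$$
By (4), (5) and Taylor's formula,
$$\delta^{-1}\big(\|\varepsilon-V\tau/\sqrt n\|-\|\varepsilon\|\big)=I|\tau|^2/2-\langle T_n,\tau\rangle+o_P(1).$$
Now apply (D) and the Lindeberg theorem. □

REMARKS. The criterion (1) is a version of Cox's score estimate [**6**]. The idea of building a norm around a prescribed metric projection occurs in [**4**]. No claim is made that (2) is convenient to compute.

EXAMPLE 1. The spaces of constant vectors are spread, with $\omega(\delta)\le\delta$. So in Egger's Cauchy example, where no norm gives the MLE, there are norms whose BA is asymptotically efficient. The same norms are efficient for normal, Laplace and Student errors.

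We now ask the norm to serve all subspaces. Let $\Phi$ be the standard normal distribution function. Say that a sequence of norms *attains* $\kappa$ at $\rho$ if, for every regular design and every $t>0$,
$$\liminf P(\sqrt n|\hat\theta_1-\theta_1|\le t)\ge2\Phi(t\sqrt\kappa)-1 .$$
This means that it does at least as well as a normal limit of variance $1/\kappa$. It is *efficient* at $\rho$ if it attains $I(\rho)$.

Our bounds on what can be attained will hold already on average over subspaces. A random $V$, independent of $\varepsilon$, is called *generic* in either of two cases.

(G1) The entries of $V$ are independent standard normal variables, so that $K$ is uniformly distributed.

(G2) We have $k=1$, and $V$ is drawn uniformly from a fixed finite list of vectors in $\mathbf R^n$ with two properties. The proportion of the list satisfying $\big||x|^2/n-1\big|\le n^{-1/4}$ and $\max|x_i|\le\log n$ tends to 1. The proportion lying in an intersection of two half-spaces, open or closed, differs from the standard Gaussian measure of that set by $o(1)$, uniformly.

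In case (G2) the norms may be chosen with knowledge of the lists.

Let $H=L^2(0,1)$, and let $C$ be its cone of nonnegative nonincreasing functions. Write $f^*$ for the decreasing rearrangement of $|f|$. For $y\in\mathbf R^n$, let $y^*\in C$ take the values $|y_i|$ on intervals of length $1/n$. For nonzero $b\in C$, the map $y\mapsto\langle b,y^*\rangle$ is the Lorentz, or signed-rank, norm with weight $b$.

To $\rho\in\mathcal D$ we attach three functions on $(0,1)$, defined by
$$P(|\varepsilon_1|>Q(v))=v,\qquad\varphi(v)=s(Q(v)),\qquad J(v)=2\rho(Q(v))=\int_0^v\varphi .$$
Then $\|\varphi\|_2^2=I$ and $Q(v)=\int_v^11/J$. If $a$ and $Q$ belong to $H$, then
$$\langle a,Q\rangle=\int_0^1\frac{1}{J(v)}\int_0^va(u)\,du\,dv.\tag{6}$$
Since $J>0$ on $(0,1]$, we have $\langle a,\varphi\rangle>0$ for nonzero $a\in C$.

Write $|\varepsilon_i|=Q(U_i)$, so that the $U_i$ are uniform. For a function $f$ on $(0,1)$, let $\tilde f\in\mathbf R^n$ have coordinates $\operatorname{sign}(\varepsilon_i)f(U_i)$. The law of $\tilde f$ depends only on $f^*$, and not on $\rho$. Note that $\tilde Q=\varepsilon$ and $\tilde\varphi=s(\varepsilon)$.

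The first lemma gives the law of the BA in any norm. Let $V'$ consist of the last $k-1$ columns of $V$, and put $F(y)=\min_\tau\|y-V'\tau\|$. This seminorm has a nonzero gradient almost everywhere. Put
$$w=\nabla F(\varepsilon),\qquad R=\sqrt n\,|w|,\qquad\Lambda=\langle w,\tilde\varphi\rangle/R .$$
We have $\langle w,y\rangle\le F(y)\le\|y\|$ for all $y$, and $\langle w,\varepsilon\rangle=F(\varepsilon)$.

LEMMA 1. *For generic $V$, any sequence of norms, $\rho\in\mathcal D$ and $t>0$,*
$$P(\sqrt n|\hat\theta_1-\theta_1|\le t)=E\big(2\Phi(t\Lambda)-1\big)+o(1).$$

PROOF. Let $g$ be the first column of $V$, let $t$ be real, and put $y=\varepsilon-tg/\sqrt n$. Since $\hat\theta_1$ minimizes the convex function $u\mapsto F(\varepsilon-ug)$, we have almost surely
$$\{\langle g,\nabla F(y)\rangle<0\}\subset\{\sqrt n\hat\theta_1<t\}\subset\{\sqrt n\hat\theta_1\le t\}\subset\{\langle g,\nabla F(y)\rangle\le0\}.$$
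Condition on $V$ and apply (A). The probability of the first event is
$$E\Big[\mathbf 1\{\langle g,w\rangle<0\}\min\big(\beta,\ e^{-t\langle g,s(\varepsilon)\rangle/\sqrt n-t^2I/2}\big)\Big],$$
up to an error which vanishes as $n\to\infty$ and then $\beta\to\infty$. The same holds for the last event, with $\le$ in place of $<$.

Now condition on $\varepsilon$ and $V'$ instead. As a function of $g$, the integrand is an integral over $[0,\beta]$ of indicators of intersections of two half-spaces. So in case (G2) we may replace $g$ by a standard Gaussian vector at cost $o(1)$. Since $|s(\varepsilon)|^2/n\to I$ in probability, the exponential is asymptotically the density ratio which moves the mean of $g$ to $-ts(\varepsilon)/\sqrt n$. Under that law both half-spaces have probability $\Phi(t\Lambda)$. Letting $\beta\to\infty$, we find that all four events have probability $E\Phi(t\Lambda)+o(1)$. Use this at $t$ and $-t$. □

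We shall bound $\Lambda$ by the following passage to the limit. Suppose that $P(\Lambda\ge\lambda)$ does not tend to zero, and that countably many error terms of order $o_P(1)$ are given. Take a countable dense rational subspace of $H$ containing $\varphi$ and any countably many prescribed functions. On it, $|\tilde f|/\sqrt n\to\|f\|_2$ in probability. By a diagonal argument we can choose a sequence of values of $n$, and one sample point for each, along which $\Lambda\ge\lambda$, all the error terms tend to zero, $R$ has a limit in $[0,\infty]$, and $\langle w,\tilde f\rangle/R$ has a limit bounded by $\|f\|_2$ for each $f$ in the subspace. This limit is $\langle b,f\rangle$ for some $b\in H$ with
$$\|b\|_2\le1,\qquad\langle b,\varphi\rangle\ge\lambda.\tag{7}$$
We call $b$ a *limit direction*.

The second lemma extends the classical limit theorem for one signed-rank norm [**14**] to suprema of such norms.

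LEMMA 2. *Let $\rho\in\mathcal D$, and let $\|y\|=\sup_{b\in W_n}\langle b,y^*\rangle$ be norms, where each $W_n\subset C$ is bounded. Suppose that those $b$ which come within $1/n$ of the supremum at $y=\varepsilon$ converge in $H$, uniformly and in probability, to a fixed $a\ne0$. Then, for every regular design, $\sqrt n(\hat\theta-\theta)$ is asymptotically centered normal with covariance $\|a\|_2^2/\langle a,\varphi\rangle^2$ times the identity.*

PROOF. Let $D(y)$ be $n$ times the gradient of the norm, and let $D_b(y)$ be the same for the Lorentz norm with weight $b$. The $i$-th coordinate of $D_b(\varepsilon)$ is $\operatorname{sign}(\varepsilon_i)$ times the mean of $b$ over the interval of length $1/n$ indexed by the rank of $U_i$. Thus $|D_b(\varepsilon)-D_a(\varepsilon)|\le\sqrt n\|b-a\|_2$.

Any limit of $D_b(\varepsilon)/n$ along a maximizing sequence is a subgradient of the norm at $\varepsilon$, and so almost surely equals $D(\varepsilon)/n$. Moreover $|D_a(\varepsilon)-\tilde a|=o_P(\sqrt n)$. This follows from the Glivenko–Cantelli theorem when $a$ is continuous on $[0,1]$, and in general by approximation. Hence
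$$|D(\varepsilon)-\psi(\varepsilon)|=o_P(\sqrt n),$$
where $\psi$ is the odd function with $\psi\circ Q=a$.

Approximate $\psi$ in $L^2(\rho)$ by an odd $\psi_1\in C_c^\infty$, and put $\Delta=D-\psi_1$. The law of $\Delta(\varepsilon)$ is invariant under permutations and sign changes. Given $|\Delta(\varepsilon)|$, the mean of $|V^T\Delta(\varepsilon)|^2$ is therefore $(k+o(1))|\Delta(\varepsilon)|^2$. So $V^T\Delta(\varepsilon)/\sqrt n$ tends to zero in probability as $n\to\infty$ and then $\psi_1\to\psi$. By (A), the same is true with $\varepsilon-V\tau/\sqrt n$ in place of $\varepsilon$. Taylor's formula gives
$$V^T\big(\psi_1(\varepsilon-V\tau/\sqrt n)-\psi_1(\varepsilon)\big)/\sqrt n=-\tau E\psi_1'+o_P(1),$$
and $E\psi_1'=E\psi_1s\to\langle a,\varphi\rangle$ as $\psi_1\to\psi$. Consequently
$$V^TD(\varepsilon-V\tau/\sqrt n)/\sqrt n=T_n-\langle a,\varphi\rangle\tau+o_P(1),\qquad T_n=V^T\psi(\varepsilon)/\sqrt n.$$
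The left side is minus the gradient of the convex function $n(\|\varepsilon-V\tau/\sqrt n\|-\|\varepsilon\|)$. Integrate along the segment from $0$ to $\tau$, bounding the monotone integrand by Riemann sums. Then apply (D) and the Lindeberg theorem. □

By a *function norm* we mean a convex, positively homogeneous, lower semicontinuous $N:H\to[0,\infty]$ with $N(f)=N(f^*)$ and $0<N(1)<\infty$. Put
$$B_N=\{a\in C:\langle a,f\rangle\le N(f)\text{ for all }f\}.$$
Duality and the Hardy–Littlewood inequality give $N(f)=\sup_{a\in B_N}\langle a,f^*\rangle$. With Chebyshev's inequality for monotone functions, this yields
$$N(1)\|f\|_1\le N(f)\le N(1)\|f\|_\infty.\tag{8}$$
Neither fact requires the condition on $N(1)$.

Let $\mathcal D_+$ consist of the densities in $\mathcal D$ with a finite moment of some order greater than two. For $\rho\in\mathcal D_+$, let $\partial N(Q)$ be the set of $a\in H$ with $\langle a,\cdot\rangle\le N$ and $\langle a,Q\rangle=N(Q)$. Such an $a$ satisfies $\langle a^*,Q\rangle\le\langle a,Q\rangle$, so (6) forces $a=a^*\in B_N$. Define
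$$I_N(\rho)=\sup_{a\in\partial N(Q)}\frac{\langle a,\varphi\rangle^2}{\|a\|_2^2},$$
with $I_N(\rho)=0$ if $\partial N(Q)$ is empty. These functions describe everything that norms can do on $\mathcal D_+$.

THEOREM 2. (a) *Let $V$ be generic. For every sequence of norms there are a function norm $N$ and a subsequence along which*
$$\limsup P(\sqrt n|\hat\theta_1-\theta_1|\le t)\le2\Phi\big(t\sqrt{I_N(\rho)}\big)-1$$
*for all $\rho\in\mathcal D_+$ and all $t>0$.*

(b) *For every function norm $N$ there is a sequence of norms, invariant under permutations and sign changes, with the following property. For every $\rho\in\mathcal D_+$ with $I_N(\rho)>0$ and every regular design, $\sqrt n(\hat\theta-\theta)$ is asymptotically centered normal with covariance $1/I_N(\rho)$ times the identity.*

PROOF. (a) By Lemma 1 it suffices to arrange that $P(\Lambda\ge\lambda)\to0$ whenever $\lambda>\sqrt{I_N(\rho)}$. If this probability tends to zero for every $\rho\in\mathcal D_+$ and $\lambda>0$, any $N$ will do. Otherwise pass to a subsequence along which $P(\Lambda\ge\delta)\ge2\delta$ under some $\rho_0\in\mathcal D_+$, where $\delta>0$. Multiply each norm by a constant so that 1 is a median of $R$ given this event. Then, under $\rho_0$,
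$$P(\Lambda\ge\delta,\ R\ge1)\ge\delta,\qquad P(R\le1)\ge\delta.\tag{9}$$

For $j=1,2,\ldots$, let $\|y\|_{(j)}$ be the maximum of $\langle u,y\rangle$ over those $u$ in the dual unit ball of $\|\ \|$ which satisfy $|u|\le j/\sqrt n$. The map $f\mapsto E\|\tilde f\|_{(j)}$ is a $j$-Lipschitz seminorm on $H$ which depends only on $f^*$. As $H$ is separable, along a further subsequence these seminorms converge pointwise to limits $N_j$, for all $j$. This is the required subsequence. By (B) and approximation by bounded functions,
$$\|\tilde f\|_{(j)}\to N_j(f)\quad\text{in probability},\qquad f\in H.\tag{10}$$
Put $N=\sup_jN_j$. It has all the properties of a function norm, except possibly the condition on $N(1)$.

The vector $\min(j,R)w/R$ competes in the definition of $\|\ \|_{(j)}$. So, under any $\rho$,
$$\min(j,R)\,\langle w,\tilde f\rangle/R\le N_j(f)+o_P(1).\tag{11}$$
With (9) this gives $N_1(\varphi_0)\ge\delta$. By (8) and continuity, $N_1(1)>0$. Hence $N_j(f)>0$ for all $j$ and all $f\ne0$.

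We claim also that, under any $\rho\in\mathcal D_+$,
$$\langle w,\varepsilon\rangle\ge N_j(Q)-o_P(1).\tag{12}$$
For $k=1$ this is immediate from (10). For $k>1$, (10) shows that $\|V'\tau\|_{(j)}\to c_j|\tau|$ with $c_j>0$. The convergence is uniform on the unit sphere, since the Lipschitz constants are $O_P(1)$. A minimizer $\hat\tau$ of $\|\varepsilon-V'\tau\|_{(j)}$ satisfies $\|V'\hat\tau\|_{(j)}\le2\|\varepsilon\|_{(j)}$, and so is $O_P(1)$. Choose $u$, as a function of $\varepsilon$ alone, to attain $\|\varepsilon\|_{(j)}$. By independence, $|V'^Tu|=O_P(n^{-1/2})$. Thus
$$F(\varepsilon)\ge\|\varepsilon-V'\hat\tau\|_{(j)}\ge\|\varepsilon\|_{(j)}-\langle u,V'\hat\tau\rangle=N_j(Q)-o_P(1),$$
which is (12).

When $R\le1$ we have $\langle w,\varepsilon\rangle\le|\varepsilon|/\sqrt n$. So (9) and (12) give $N(Q_0)\le\|Q_0\|_2$. By (8), $N(1)<\infty$, and $N$ is a function norm.

Now let $\rho\in\mathcal D_+$ and $\lambda>0$, and suppose that $P(\Lambda\ge\lambda)$ does not tend to zero. Take a limit direction $b$, using the error terms in (11) and (12), and let $R_\infty$ be the limit of $R$. By (11) and continuity, $\min(j,R_\infty)\langle b,f\rangle\le N_j(f)$ for all $j$ and $f\in H$. Since $b\ne0$ and $N$ is finite on bounded functions, $R_\infty<\infty$. Therefore $a=R_\infty b$ satisfies $\langle a,\cdot\rangle\le N$. By (12), $\langle a,Q\rangle\ge N(Q)>0$. So $a\in\partial N(Q)$, and (7) gives $I_N(\rho)\ge\lambda^2$. This proves (a).

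(b) The norms must select the best subgradient at every density, without knowing the density. We first show that this subgradient is unique and stable.

Let $\lambda=\sqrt{I_N(\rho)}>0$, and suppose that nonzero $a_l\in B_N$ satisfy
$$\langle a_l,Q\rangle\to N(Q),\qquad\liminf\langle a_l,\varphi\rangle/\|a_l\|_2\ge\lambda.\tag{13}$$
Along a subsequence, $a_l/\|a_l\|_2$ converges weakly to some $b\in C$ with $\langle b,\varphi\rangle\ge\lambda$. Then $\langle b,Q\rangle>0$, so $\|a_l\|_2\to c=N(Q)/\langle b,Q\rangle$, and $cb\in\partial N(Q)$. Hence $\lambda\|b\|_2\ge\langle b,\varphi\rangle\ge\lambda$. So $\|b\|_2=1$, the convergence is strong, and $cb$ attains $I_N(\rho)$. Applied to a maximizing sequence, this shows that a maximizer $a_\rho$ exists. Two distinct maximizers could not be proportional, and their midpoint would give a larger ratio. Thus $a_\rho$ is unique, and (13) implies $a_l\to a_\rho$.

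Next we recover $\varphi$ from $Q$ by Lipschitz maps. For $m\ge2$, $h=m^{-3}$, $1\le j\le m$ and $q\in H$, put
$$d_j(q)=h^{-2}\int_{j/m-h}^{j/m}\big(q(v-h)-q(v)\big)\,dv,\qquad J_j(q)=\frac1{\max(d_j(q),1/m)},$$
and put $J_0=0$. Let $S_m(q)$ be the step function equal to $m(J_j(q)-J_{j-1}(q))$ on $((j-1)/m,j/m)$. Then $\|S_m(q)\|_2\le m^2$, and $S_m$ is $3m^8$-Lipschitz on $H$.

The number $d_j(Q)$ is a weighted mean of $1/J$ over $[j/m-2h,j/m]$, and $J\le\|\varphi\|_2$. So for $m\ge\|\varphi\|_2$, $J_j(Q)$ is a value of $J$ on that interval, and
$$|J_j(Q)-J(j/m)|\le\sqrt{2h}\,\|\varphi\|_2 .$$
Hence $S_m(Q)$ differs by $O(m^{-1/2})$ from the step function formed by the means of $\varphi$. In particular, $S_m(Q)\to\varphi$ in $H$.

Take $m=2+\lfloor\log n\rfloor$ and $\gamma=m^{-20}$. For $a\in B_N$ with $0<\|a\|_2\le m$, and $q\in C$ with $\|q\|_2=1$, put
$$\Theta(a,q)=\frac{\langle a,S_m(q)\rangle}{\|a\|_2},\qquad b(a,q)=a+\frac{1+\gamma\Theta(a,q)}{m}\,q.$$
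Then $|\Theta|\le m^2$, $b(a,q)\in C$ and $\|b(a,q)\|_2\le2m$. The required norm is
$$\|y\|=\sup_{a,q}\langle b(a,q),y^*\rangle .$$

Fix $\rho$ as above, rescaled so that $\|Q\|_2=1$. The quantity $\|\varepsilon^*-Q\|_2$ is the quadratic Wasserstein distance between the empirical and true laws of the $|\varepsilon_i|$. Under a moment of order greater than two, it is $O_P(n^{-c})$ for some $c>0$ [**11**, Theorem 1].

Let $(a,q)$ come within $1/n$ of the supremum at $\varepsilon$. Compare it with $(a_\rho,Q)$, and then replace $\varepsilon^*$ by $Q$. Since $m$ is of order $\log n$ and $\Theta(a_\rho,Q)\to\lambda$, we obtain, uniformly over such pairs,
$$\langle a,Q\rangle+\frac{1+\gamma\Theta(a,q)}m\langle q,Q\rangle\ge N(Q)+\frac{1+\gamma(\lambda-o_P(1))}m .$$
As $\langle a,Q\rangle\le N(Q)$, it follows that $\langle a,Q\rangle\to N(Q)$ and that
$$(1+\gamma\Theta(a,q))\langle q,Q\rangle\ge1+\gamma(\lambda-o_P(1)).$$
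Because $\langle q,Q\rangle\le1$, this gives $\Theta(a,q)\ge\lambda-o_P(1)$. Because $\Theta\le m^2$, it also gives $\langle q,Q\rangle\ge1-\gamma m^2$ with probability tending to one. In that case $\|q-Q\|_2\le\sqrt2\,m^{-9}$, so $S_m(q)\to\varphi$.

Thus $a$ satisfies (13), uniformly and in probability. Hence $b(a,q)\to a_\rho$, and Lemma 2 applies. □

The classification can be written as a system of inequalities in which no norm on $\mathbf R^n$ appears.

COROLLARY. *Let $\kappa$ be a positive function on a nonempty family $\mathcal F\subset\mathcal D_+$. The following are equivalent.*

(i) *One sequence of norms attains $\kappa(\rho)$ at every $\rho\in\mathcal F$.*

(ii) *There is a function norm $N$ with $\kappa\le I_N$ on $\mathcal F$.*

(iii) *There are nonzero $a_\rho\in C$ such that, for all $\rho,\mu\in\mathcal F$,*
$$\langle a_\rho,\varphi_\rho\rangle\ge\sqrt{\kappa(\rho)}\,\|a_\rho\|_2,\qquad\langle a_\mu,Q_\rho\rangle\le\langle a_\rho,Q_\rho\rangle.\tag{14}$$

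PROOF. Gaussian designs are almost surely regular. So (i) implies (ii) by Fatou's lemma and Theorem 2(a), and the converse is Theorem 2(b). Given (ii), the maximizing subgradients satisfy (14). Given (iii), put $N(f)=\sup_\mu\langle a_\mu,f^*\rangle$. This is a function norm by (8), and $a_\rho\in\partial N(Q_\rho)$. □

REMARKS. The second group of inequalities in (14) is the entire cost of using one norm for several densities. Inequalities of this form are familiar from the theory of homothetic preferences [**18**]. They hold trivially when all the $a_\rho$ coincide, which is the case of a Lorentz norm. Other solutions can be better by an unbounded factor.

EXAMPLE 2. Consider Egger's family $\rho_p(w)\propto e^{-|w|^p}$, $1\le p<\infty$. Here $I(\rho_p)\sim p$ as $p\to\infty$, while $\|\varphi_p\|_1=2\rho_p(0)$ is bounded. So $\varphi_p/\|\varphi_p\|_2$ tends weakly to zero. If $N$ is a Lorentz norm or an $L^q$ norm with $q<\infty$, its normalized subgradients at $Q_p$ converge strongly. Hence its efficiency $I_N(\rho_p)/I(\rho_p)$ tends to zero.

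Now take
$$N(f)=2\|f\|_1+\big\|(|f|-2\|f\|_1)_+\big\|_2=\sup_{u\in C,\ \|u\|_2\le1}\big\langle u+2(1-\langle u,1\rangle),f^*\big\rangle.$$
The second expression shows that this is a function norm. Put
$$\tau=2E|\varepsilon_1|=\Gamma(1+2/p)/\Gamma(1+1/p).$$
At $Q_p$ the maximizing $u$ is proportional to $(Q_p-\tau)_+$, and the resulting subgradient has norm at most 3. Integration by parts gives
$$I_N(\rho_p)\ge\frac{P(|\varepsilon_1|>\tau)^2}{9\,E(|\varepsilon_1|-\tau)_+^2}.$$
As $p\to\infty$, $p(1-\tau)$ tends to Euler's constant. Substitute $|w|=1+x/p$ and use dominated convergence. Then $pP(|\varepsilon_1|>\tau)$ and $p^3E(|\varepsilon_1|-\tau)_+^2$ have finite positive limits, so the bound is of order $p$. It is also positive and continuous in $p$. Therefore one sequence of norms has efficiency bounded away from zero on the whole family.

The moment condition excludes the Cauchy density from Theorem 2. For a single density the condition can be removed, and this leads to the asymptotic counterpart of Egger's characterization. Let $\hat\varphi$ be the metric projection of $\varphi$ onto $C$ in $H$, and put $I^*(\rho)=\|\hat\varphi\|_2^2$. This is the antitonic information of [**10**], where it is shown to be optimal among additive convex criteria.

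THEOREM 3. *Let $\rho\in\mathcal D$. For generic $V$, every sequence of norms and every $t>0$,*
$$\limsup P(\sqrt n|\hat\theta_1-\theta_1|\le t)\le2\Phi\big(t\sqrt{I^*(\rho)}\big)-1,$$
*and the Lorentz norms with weight $\hat\varphi$ attain $I^*(\rho)$. Some sequence of norms is efficient at $\rho$ if and only if $\rho$ is log-concave. If one sequence is efficient at two densities in $\mathcal D$, these differ only by a change of scale.*

PROOF. Let $f$ be a function with $f^*=Q$ which agrees with $Q$ on some interval $(0,v_0)$. Then $f-Q$ is bounded. We claim that
$$\langle w,\tilde f-\varepsilon\rangle/R\le o_P(1).\tag{15}$$
Condition on $V'$, on the set of indices with $U_i<v_0$, and on the corresponding $\varepsilon_i$. Then $\varepsilon$ and $\tilde f$ have the same law, and their remaining coordinates are independent and bounded by $Q(v_0)$.

Suppose that the left side of (15) is at least $\delta>0$ on an event $A$ of conditional probability $\alpha>0$. Let $c$ be a median of $F(\varepsilon)$ given $A$, and let $G$ be the Euclidean distance to the convex set $\{F\le c\}$. Then $G(\varepsilon)=0$ with probability at least $\alpha/2$. On $A\cap\{F(\varepsilon)\ge c\}$, every $x$ with $F(x)\le c$ satisfies $\langle w,x\rangle\le\langle w,\varepsilon\rangle$, and so $G(\tilde f)\ge\delta\sqrt n$. This event also has probability at least $\alpha/2$. Since $G(\varepsilon)$ and $G(\tilde f)$ have the same law, (B) gives
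$$(\alpha/2)^2\delta^2n\le\operatorname{Var}G(\varepsilon)\le4Q(v_0)^2 .$$
So $\alpha\to0$ uniformly in the conditioning, which proves (15).

Suppose that $P(\Lambda\ge\lambda)$ does not tend to zero. Take a limit direction $b$, using (15) for a countable set of differences $f-Q$ which is dense among all such differences. Then $\langle b,f-Q\rangle\le0$ for every $f$ of the above kind. Changing the sign of $Q$ on a set bounded away from $0$ shows that $b\ge0$. Interchanging two short intervals of equal length shows, at Lebesgue points, that $b$ is nonincreasing, because $Q$ is strictly decreasing. Thus $b\in C$, and
$$\lambda\le\langle b,\varphi\rangle\le\langle b,\hat\varphi\rangle\le\|\hat\varphi\|_2 .$$
Lemma 1 gives the bound. Since $\langle\hat\varphi,\varphi\rangle=\|\hat\varphi\|_2^2>0$, Lemma 2 shows that it is attained.

Next, $I^*=I$ if and only if $\varphi\in C$, that is, if and only if $\rho$ is log-concave. With Fatou's lemma, as in the Corollary, this proves the second assertion.

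Finally let one sequence be efficient at $\rho_1$ and $\rho_2$. Both are log-concave, and so lie in $\mathcal D_+$. In (14) we must have $a_{\rho_j}=c_j\varphi_j$ with $c_j>0$. By (6), the remaining inequalities read
$$c_1\int_0^1J_1/J_2\le c_2,\qquad c_2\int_0^1J_2/J_1\le c_1 .$$
So the product of the two integrals is at most 1. The Cauchy–Schwarz inequality then forces $J_1/J_2$ to be constant. Hence $Q_1/Q_2$ is constant. □

EXAMPLE 3. For the Cauchy density, $\varphi(v)=\sin\pi v$ and $\hat\varphi(v)=\sin\max(\pi v,t_0)$, where $t_0\approx2.331$ solves $t=\tan(t/2)$. The ratio $I^*/I\approx0.878$ was computed in [**10**]. By Theorem 3 no norm which serves all regular designs can exceed this efficiency. By Example 1, a norm designed for the constants can reach efficiency 1.

It remains to ask how many subspaces in general position a norm can be designed for.

THEOREM 4. *For each $n$, let $x^1,\ldots,x^M$ be independent standard Gaussian vectors in $\mathbf R^n$, where $M=M(n)$. Consider the $M$ problems $z=\theta x^j+\varepsilon$, and allow the norm to depend on the whole list. The following hold for almost every sequence of lists.*

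(a) *If $M/n\to0$, one sequence of norms gives the efficient limit law for every choice of $j=j(n)$ and every $\rho\in\mathcal D$ with a finite logarithmic moment.*

(b) *If $M/n\to\infty$, every sequence of norms obeys the bounds of Theorems* 2(a) *and* 3, *with the probabilities averaged over $j$.*

PROOF. (a) An $l\times M$ standard Gaussian matrix has largest singular value at most $\sqrt l+\sqrt M+u$, except with probability $e^{-u^2/2}$. For $l\ge M$, its smallest singular value is at least $\sqrt l-\sqrt M-u$, with the same exception [**7**, Theorem II.13].

Apply the second bound to the matrix with columns $x^j$, taking $u=\sqrt n/4$. Apply the first to each of its at most $(e/\delta)^{\delta n}$ submatrices with $\lfloor\delta n\rfloor$ rows, taking $u^2=4\delta n\log(e/\delta)$. By the Borel–Cantelli lemma the following holds almost surely, for each rational $\delta\in(0,1)$ and all large $n$. A unit vector in the span of the list has squared mass $O(\delta\log(e/\delta))$ on any set of at most $\delta n$ coordinates.

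A given $n$ contributes nothing to $\omega(\delta)$ once $\delta<1/n$. Hence the spans are spread. Gaussian tail bounds also show that, almost surely, every sequence $x^{j(n)}$ is a regular design. Apply Theorem 1.

(b) Intersections of two half-spaces cut out at most $(eM/(n+1))^{2(n+1)}=e^{o(M)}$ subsets of $M$ points. By the Vapnik–Chervonenkis inequality [**8**, Theorem 12.5], the uniform discrepancy in (G2) exceeds $\delta$ with probability at most $8e^{o(M)-M\delta^2/32}$. This is summable in $n$. The other condition in (G2) follows in the same way from Hoeffding's inequality. So the lists almost surely satisfy (G2), and a vector drawn uniformly from the list is a generic design. □

The case in which $M$ is proportional to $n$ is left open, as is the simultaneous classification outside $\mathcal D_+$. Within the stated assumptions, whether a norm suits an error distribution depends on how many problems it has to solve. For $o(n)$ random lines, one norm suits every density. For all regular designs, a norm can be efficient at only one log-concave density up to scale, and the inequalities (14) give exactly the compromises available among the densities of $\mathcal D_+$.
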